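# The Covering Lemma Is Sharp: Kochen–Specker Sets in $\mathbb R^3$ That Force 12.1% of Their Bases to Fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** How badly can a finite set of vectors in $\mathbb R^3$ fail to be colourable? Give the value 1 to some vectors, no two of them orthogonal, and count the bases that receive no 1. The covering lemma of Li and Ganesh keeps their fraction at most $3/\sqrt2-2\approx12.13\%$. It uses one pair of polar caps and ignores the structure of the set. We show that this fraction cannot be lowered. For every $\varepsilon>0$ we construct a Kochen–Specker set in which every such assignment misses at least a fraction $1-3\alpha-\varepsilon$ of all bases. Here $\alpha$ is the largest density of a measurable subset of the sphere with no orthogonal pair. The recent double cap theorem gives $\alpha=1-1/\sqrt2$, so the two bounds meet. Our sets are very large and have coordinates in a number field. The proof uses no computer search.

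## 1 Introduction

A Kochen–Specker (KS) set is a finite set of vectors with no consistent 0/1 assignment [11]. Most work asks how small it can be. Li and Ganesh [13] proved that it needs at least 25 vectors in $\mathbb R^3$.

Their search uses a short geometric fact, the *covering lemma* [13, Appendix D]. Choose a random axis and take all vectors at an angle below $45^\circ$ from it. No two of them are orthogonal. They miss a given basis with probability $3/\sqrt2-2<1/8$. Hence every KS set has at least 9 bases.

> **Key question.** Can a better method lower the constant 12.1%? The method may inspect the whole set and use unlimited time. It need not come from a measurable colouring of the sphere.

**The quantity.** A set of vectors is *independent* if it has no orthogonal pair. Let $V$ be a finite set of pairwise non-parallel vectors that contains an orthogonal basis. Its *defect* is
$$\operatorname{def}(V)=\min_{S\subseteq V\text{ independent}}\frac{\#\{\text{orthogonal bases in }V\text{ disjoint from }S\}}{\#\{\text{orthogonal bases in }V\}}.$$
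The set $V$ is a KS set exactly when its defect is positive. The covering argument gives $\operatorname{def}(V)\le3/\sqrt2-2$.

**Two obstacles.** First, an independent subset of a finite set need not resemble a measurable set. Second, the defect counts bases, not vectors. A box of lattice vectors has many orthogonal pairs, but the vector that completes a pair to a basis usually lies far outside the box. These third vectors form a sparse set. If they are independent, they alone meet all the completed bases. A graph with small independence ratio is therefore not enough.

**Our approach.** We build families of bases whose three vectors have nearly equal arithmetic height. Each family is still sparse by a small power of the height. We combine many families with widely separated exponents. At every frequency, one of any two families then behaves almost like a dense set. This forces orthogonal pairs *between* the families, unless the chosen vectors follow a measurable independent set.

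**Results.** Let $\alpha$ be the supremum of the densities of measurable independent subsets of the sphere. We prove
$$\sup_V\operatorname{def}(V)=1-3\alpha$$
(Theorem 8). By the double cap theorem [9], this number is $3/\sqrt2-2$.

**Contributions.**

1. **A construction** of families of bases with three well-distributed marginals and almost no unintended bases (Section 4).
2. **A spectral identity** for arbitrary, slightly sparse sets of vectors with no orthogonal pair between them (Section 5).
3. **The exact limit of the covering lemma**, with all bases of the set counted and no weights (Section 6).

## 2 Background and related work

**KS sets.** A KS set with $b$ bases has defect at least $1/b$. This gives $1/16$ for the set of Peres [14]. Cabello [4] found a complex set with 14 bases. Simmons [16] studies a related fraction of vectors that cannot be assigned consistently. Appleby [2] colours most of the sphere with caps and a band. Williams and Constantin [17] enlarge the coloured region and rotate it at random to bound the number of vectors. We know of no earlier determination of the supremum of the defect.

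**Measurable sets.** Witsenhausen [18] asked for the value of $\alpha$. Czifra et al. [5] proved $\alpha\le0.2953$. Ibiapina et al. [9, Corollary 4.2] proved the double cap conjecture, which in $\mathbb R^3$ states that $\alpha=1-1/\sqrt2$. We use their theorem only to evaluate $1-3\alpha$.

**Finite and measurable problems.** Czifra et al. ask whether finite graphs attain $\alpha$ in a linear programming relaxation. Davies [6] and Koshelev, Kupavskii and Voronov [12] transfer measurable bounds to arbitrary colourings of distance graphs. These problems concern vertices and edges. They do not meet the second obstacle above.

**Borrowed tools.** Our lattice counting follows Schanuel [15]. Identity (7) is the delta method of Duke, Friedlander and Iwaniec [8]. The moment argument in Lemma 6 uses orthogonality between different moduli, as in Ionescu and Wainger [10]. The last step of Section 6 combines the density points of DeCorte and Pikhurko [7] with the averaging argument of Albertson and Collins [1].

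## 3 The arithmetic setting

**The field.** Fix $0<\varepsilon<1$. For a large prime $p_0$, let $L=\mathbb Q(\cos(2\pi/p_0))$. This field is totally real of degree $n=(p_0-1)/2$. Let $O$ be its ring of integers. We write $|\mathfrak a|$ for the norm of an ideal and $q=|\mathfrak p|$ for a prime ideal.

One prime has norm $p_0$. Every other prime has $q\equiv\pm1\pmod{p_0}$, and at most $n$ primes share a norm. So $\sum_{\mathfrak p}q^{-31/30}=O(p_0^{-1/30})$. We fix $p_0$ so large that
$$q^{1/30}\ge6\ \text{ and }\ 2q^{-1/3}\le\varepsilon^2\ \text{ for all }\mathfrak p,\qquad \prod_{\mathfrak p}\bigl(1+16q^{-31/30}\bigr)\le2. \tag{1}$$

The parameter $N$ tends to infinity. The positive exponents $c$ and $C$ depend only on $L$ and may change from line to line. Implied constants may depend on all fixed parameters. There are $O(Q)$ ideals of norm at most $Q$. An ideal of norm $N^{O(1)}$ has $N^{o(1)}$ divisors.

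**Rays and heights.** A vector $x\in L^3$ has $n$ real images $x_1,\dots,x_n\in\mathbb R^3$. Its *size* is $\max_i|x_i|^n$. Its *content* $\operatorname{cont}(x)$ is the ideal generated by its coordinates. A *ray* is a one-dimensional subspace of $L^3$. Its *height* is
$$H(x)=\prod_i|x_i|\,\big/\,|\operatorname{cont}(x)|.$$
A *basis* is a set of three orthogonal rays. The map $x\mapsto x_1$ sends distinct rays to distinct lines of $\mathbb R^3$. It preserves both orthogonality and non-orthogonality.

Fix integral ideals $\mathfrak a$ that represent the ideal classes, with $O$ among them. Given $\mathfrak a$, the *radial coordinates* of $x$ at scale $Y$ are $(h,t)$. Here $h=\prod_i|x_i|/(|\mathfrak a|Y)$. The vector $t\in\mathbb R^{n-1}$ expresses $(\log|x_i|)_i$, modulo $(1,\dots,1)$, in a fixed basis of the unit lattice.

Every ray has a *reduced* representative, unique up to sign, whose content is one of the $\mathfrak a$ and which has $t\in[0,1)^{n-1}$. It satisfies $|x_i|\asymp H(x)^{1/n}$ for all $i$. In particular, $O(Y^3)$ rays have height at most $Y$.

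**The limit space.** Every ray defines a point of the compact space
$$\Omega=\Omega_\infty\times\Omega_f,\qquad \Omega_\infty=(\mathbb{RP}^2)^n,\qquad \Omega_f=\prod_{\mathfrak p}\mathbb P^2(O_{\mathfrak p}).$$
We give each factor its uniform probability measure. Distance in $\mathbb{RP}^2$ is the sine of the angle.

A *flag* is a pair of points that are orthogonal in every component. In a *uniform flag*, the first point is uniform and the second is uniform among the points orthogonal to it. This law is symmetric. Let $TF(\xi)$ be the average of $F$ over the points orthogonal to $\xi$.

A *test function of modulus $\mathfrak e$* is Lipschitz on $\Omega_\infty$ and depends on $\Omega_f$ only through $\mathbb P^2(O/\mathfrak e)$. Its *complexity* is $[F]=|\mathfrak e|(1+\sup|F|+\operatorname{Lip}F)$. Test functions on flags are defined in the same way.

Call a function modulo $\mathfrak p^k$ *new* if it is orthogonal to all functions modulo $\mathfrak p^{k-1}$. A function has *exact modulus* $\mathfrak e$ if it lies in the tensor product of the new spaces for $\mathfrak p^k\,\|\,\mathfrak e$.

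**Lemma 1 (spectrum).** *The space $L^2(\Omega)$ has a real orthonormal basis of eigenfunctions $\phi$ of $T$. Each is a product of even spherical harmonics of degrees $k_1,\dots,k_n$ and an eigenfunction on $\Omega_f$ of exact modulus $\mathfrak e(\phi)$. Define the level $\ell(\phi)=|\mathfrak e(\phi)|\prod_i(1+k_i)$. The eigenvalue satisfies $|\lambda_\phi|\le\ell(\phi)^{-1/2}$.*

There are $O(Q^C)$ such functions of level at most $Q$. Each has complexity $O(Q^C)$.

For $u\in O^3\setminus\{0\}$, put $u^\perp=\{v\in O^3:u\cdot v=0\}$. The map $v\mapsto u\cdot v$ has image $\operatorname{cont}(u)$ and Jacobian $\prod_i|u_i|$. So the covolume of $u^\perp$ is a constant times $H(u)$. If $\mathfrak b\operatorname{cont}(u)^2$ divides $u\cdot u$, put
$$\Lambda(u,\mathfrak b)=\{v\in u^\perp:\ u\times v\in\mathfrak b\operatorname{cont}(u)O^3\}.$$
This module has index $|\mathfrak b|$ in $u^\perp$. Indeed, after scaling $u$ locally to content 1, the condition says that $v$ is a multiple of $u$ modulo $\mathfrak b$.

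**Lemma 2 (upper bounds).** *Let all height bounds lie between 1 and $N^{O(1)}$.*

*(a) Let $\Lambda\subset O^3$ be an $O$-module of rank 2 and covolume $\Delta$. Let $K$ be a product of symmetric convex sets in the $n$ real planes that it spans. Then $\Lambda\cap K$ meets $O(1+\operatorname{vol}(K)/\Delta)$ rays. In particular, $O(1+Y^2/H(u))$ rays of height at most $Y$ are orthogonal to $u$.*

*(b) A ray $u$ lies in at most $N^{o(1)}(1+YZ/H(u)^2)$ bases whose other rays have heights at most $Y$ and $Z$. At most $N^{o(1)}XYZ$ bases have heights at most $X$, $Y$ and $Z$.*

A vector of a module $\Lambda$ is *primitive* if it lies in no $\mathfrak p\Lambda$.

**Lemma 3 (equidistribution).** *Let $F$ be a test function of modulus $\mathfrak e$. Let either $\Lambda_0=\mathfrak aO^3$, $s=3$, $\bar F=\int F$, or $\Lambda_0=\mathfrak au^\perp$, $s=2$, $\bar F=TF(u)$. Let $\Lambda\subseteq\Lambda_0$ be a submodule that agrees with $\Lambda_0$ at the primes dividing $\mathfrak e$. Suppose that $\Lambda$ has covolume $\Delta$ and contains $s$ linearly independent vectors of size $O(\omega Y)$, where $\omega\le1$ and $Y\ge2$. Let $I$ be a box in $(0,1]\times[0,1)^{n-1}$. Then*
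$$\sum_yF(y)=\kappa\,\frac{Y^s}{\Delta}\Bigl(\bar F\int_Ih^{s-1}\,dh\,dt+O\bigl([F]^C\omega^c\log Y\bigr)\Bigr).$$
*The sum is over the primitive $y\in\Lambda$ whose radial coordinates at scale $Y$ lie in $I$. The constant $\kappa>0$ depends only on $L$, $s$ and $\mathfrak a$.*

Appendix A proves the three lemmas. In rank 2 we check the hypothesis of Lemma 3 by Minkowski's second theorem. If no nonzero vector has size below $Y_0$, then two linearly independent vectors have size $O(\Delta/Y_0)$.

## 4 The construction

A *cell* in $\Omega$ is a product of balls of radii $\delta_i\le1$ and one class in $\mathbb P^2(O/\mathfrak e)$. Its *level* is $|\mathfrak e|/\prod_i\delta_i$. We write $\mu(F)$ for $\int F\,d\mu$.

**Definition 4 (regular).** Fix $\eta>0$ and put $M=N^\eta$. A sequence of probability measures $\mu=\mu_N$ on rays is *$\eta$-regular* if three conditions hold.

- **(R1)** For some $X_*\in[NM^{-5},NM^7]$, every ray in the support has height at most $X_*$ and mass at most $M^{20}X_*^{-3}$.
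- **(R2)** Every cell of level $\ell\le M^{21}$ has mass at most $N^{o(1)}\ell^{-2}$.
- **(R3)** Every test function satisfies $\mu(F)=\nu(F)+O([F]^CM^{-c})$. Here $\nu$ is the product of the uniform measure on $\Omega_\infty$ and a fixed product measure $\nu_f$ on $\Omega_f$. The factors of $\nu_f$ have probability densities $\rho_{\mathfrak p}\le3$ with $\int(\rho_{\mathfrak p}-1)^2\le8/q$.

**Proposition 5.** *Fix sufficiently small exponents $\eta_1>\dots>\eta_J>0$. There are disjoint families $\mathcal B_1,\dots,\mathcal B_J$, each of $(1+o(1))N^3$ bases, with two properties.*

*(a) Order each basis by height. Each of the three rays of a uniformly random basis of $\mathcal B_j$ has an $\eta_j$-regular law.*

*(b) The set $V_N$ of all rays of these families contains only $o(N^3)$ other bases.*

**Proof.** We first build one family. Put
$$M=N^\eta,\qquad X=NM^{-14/3},\qquad Y=XM^{10},\qquad Z=XM^{11}.$$
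Consider the triples $(x,\mathfrak c,y)$ with the following properties.

- The ideal $\mathfrak c$ is prime, and $X/M<|\mathfrak c|\le2X/M$.
- The vectors $x,y$ are reduced, have content $O$, and are taken up to sign.
- $X/2<H(x)\le X$ and $Y/2<H(y)\le Y$.
- $\mathfrak c$ divides $x\cdot x$, and $y\in\Lambda(x,\mathfrak c)$.

Each triple gives a basis $\{x,y,z\}$ with $z=x\times y$. The prime $\mathfrak c$ divides the content of $z$, so $H(z)\le Z$. Each $x$ admits $O(1)$ primes $\mathfrak c$, because $x\cdot x$ has norm at most $X^2$. The module $\Lambda(x,\mathfrak c)$ has covolume $\asymp X^2/M$. By Lemma 2(a), each pair $(x,\mathfrak c)$ admits $O(M^{21})$ vectors $y$.

**Step 1: $(x,y)$ is close to a uniform flag.** We may assume that test functions have complexity at most $M$. Their moduli are then coprime to $\mathfrak c$.

The conic $x\cdot x=0$ has $|\mathfrak c|+1$ points modulo $\mathfrak c$. Each point defines a submodule of index $|\mathfrak c|^2$ in $O^3$ that contains $\mathfrak cO^3$. Lemma 3 applies to it with $\omega=1/M$. Its primitive vectors of size $O(X)$ have content $O$, apart from the $O(M^3)$ that lie in $\mathfrak cO^3$. So $x$ is equidistributed for each $\mathfrak c$. By the prime ideal theorem there are $\asymp X^3/\log N$ pairs $(x,\mathfrak c)$.

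We discard two kinds of pair.

- The ray $x$ is orthogonal to a ray of height at most $M^{12}$. By Lemma 2(a) there are $O(M^{36}X^2)$ such pairs.
- The module $\Lambda(x,\mathfrak c)$ has a nonzero vector $v$ of size at most $X/M^2$. Then $\{x,v,x\times v\}$ has heights at most $X$, $X/M^2$ and $X/M$. By Lemma 2(b) there are at most $N^{o(1)}X^3M^{-3}$ such pairs.

For every other pair, Lemma 3 applies to $\Lambda(x,\mathfrak c)$ with $\omega=M^{-9}$. A primitive vector of size $O(Y)$ in this module has content $O$. Otherwise $\mathfrak c$ would divide its content, and its height would be $O(M^{11})$. Thus $y$ is equidistributed orthogonally to $x$. The number of choices is proportional to $Y^2/(H(x)|\mathfrak c|)$, up to a relative error $O(M^{-c})$.

Now sum over $x$, with partial summation for the factor $1/H(x)$. The number of triples is
$$\asymp X^3M^{21}/\log N=N^3M^7/\log N .$$
The average of a test function $F(x,y)$ over them equals its average over uniform flags, up to $O([F]^CM^{-c})$. This gives (R3) for $x$ and $y$, with $\rho_{\mathfrak p}=1$.

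**Step 2: the law of $z$.** Let $F$ have modulus $\mathfrak e$. Let $\mathfrak g$ be the part of $\operatorname{cont}(x\times y)$ at the primes dividing $\mathfrak e$. On the event that $\mathfrak g$ is a given ideal, $F(x\times y)$ is a test function on flags of modulus $\mathfrak{eg}$. For a uniform flag this event has probability at most $1/|\mathfrak g|$. Hence
$$\Pr(|\mathfrak g|>P)\le P^{-1/2}\prod_{\mathfrak p\mid\mathfrak e}(1-q^{-1/2})^{-1}\le|\mathfrak e|P^{-1/2}.$$
Take $P$ to be a small power of $M$ and apply Step 1 to each $\mathfrak g$ with $|\mathfrak g|\le P$. The same computation for the constant function 1 shows that few triples have $|\mathfrak g|>P$. This gives the estimate in (R3), where $\nu$ is the law of the cross product of a uniform flag. That law is a product, and it is uniform on $\Omega_\infty$.

We next bound its density at $\mathfrak p$. In this paragraph vectors are primitive over $O_{\mathfrak p}$, norms are $\mathfrak p$-adic, and we ignore null sets. The map $y\mapsto x\times y$ on $x^\perp$ has square $-(x\cdot x)$. It induces an involution of the projective line, whose Jacobian at $z$ is $|x\cdot x|/d^2$ with $d=\|x\times z\|$. By the symmetry of uniform flags,
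$$\rho_{\mathfrak p}(z)=\mathbb E_{x\perp z}\,\frac{|x\cdot x|}{d^2}.$$
The identity $z\times(z\times x)=-(z\cdot z)x$ gives $d\ge|z\cdot z|$. So $\rho_{\mathfrak p}(z)\le1$ when $z\cdot z$ is a unit. In general, write $x=tz+w$ with $|t|\le1$ and $\|w\|=d$. Then $w\cdot w=x\cdot x+t^2\,z\cdot z$, so $|x\cdot x|\le d^2+|z\cdot z|$. Also $\Pr(d\le q^{-j})\le q^{-j}$. If $|z\cdot z|=q^{-v}$, we obtain
$$\rho_{\mathfrak p}(z)\le1+q^{-v}\sum_{j=0}^vq^j\le3.$$
The set where $z\cdot z$ is not a unit has measure $(q+1)/(q^2+q+1)\le1/q$. Therefore $\int(\rho_{\mathfrak p}-1)^2\le4\int(\rho_{\mathfrak p}-1)_+\le8/q$.

**Step 3: cells.** Let $U$ be a cell of level $\ell\le M^{21}$, with real centres $u_i$ and class $u$ modulo $\mathfrak e$. In each case below, $x$ lies in a lattice that contains $|\mathfrak e|O^3$ and in a convex region whose widths exceed $|\mathfrak e|$. We can therefore count $x$ by volume.

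- *$x\in U$.* There are $O(X^3/\ell^2)$ choices of $x$, and each lies in $O(M^{21})$ triples.
- *$y\in U$.* Then $x\cdot u\equiv0\pmod{\mathfrak e}$ and $|x_i\cdot u_i|\ll\delta_iX^{1/n}$. This leaves $O(X^3/\ell)$ choices of $x$. The vector $y$ lies in a submodule of index $|\mathfrak e|$ in $\Lambda(x,\mathfrak c)$ and in a product of strips of volume $O(Y^2\prod_i\delta_i)$. Lemma 2(a) leaves $O(M^{21}/\ell)$ choices of $y$.
- *$z\in U$.* The same conditions hold for $x$, and $y$ lies in strips of the same volume. Let $\mathfrak d$ be the largest divisor of $\mathfrak e$ with $x\times u\equiv0\pmod{\mathfrak d}$. Of the $|\mathfrak d|^2$ vectors orthogonal to $u$ modulo $\mathfrak d$, at most $|\mathfrak d|$ are multiples of $u$. So a given $\mathfrak d$ leaves $O(X^3/(\ell|\mathfrak d|))$ choices of $x$. The form $y\mapsto y\cdot u$ maps $x^\perp$ onto $\operatorname{cont}(x\times u)$. Hence the condition $y\cdot u\equiv0\pmod{\mathfrak e}$ has index $|\mathfrak e|/|\mathfrak d|$. This leaves $O(M^{21}|\mathfrak d|/\ell)$ choices of $y$.

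Each case has at most $N^{o(1)}X^3M^{21}\ell^{-2}$ triples. This gives (R2).

**Step 4: multiplicities.** Discard the triples with $H(z)\le Y$. By Lemma 2(b) there are at most $N^{o(1)}XY^2$ of them. This is a fraction $N^{o(1)}/M$, so (R2) and (R3) persist.

Now $H(x)<H(y)<H(z)$. The basis also determines $\mathfrak c$, since two such primes would give $H(z)\le M^{12}$. So distinct triples give distinct bases. By Lemma 2(b), a ray occurs $N^{o(1)}$ times as $y$ and $N^{o(1)}$ times as $z$.

**Step 5: thinning.** Keep each basis independently with probability $p\asymp M^{-7}\log N$, chosen so that the expected number kept is $N^3$.

Cut $\Omega_\infty$ into $M^{O(1)}$ pieces of diameter at most $M^{-21}$. Pair each piece with each class of each modulus of norm at most $M^{21}$. By Chebyshev's inequality, the following holds with probability $1-o(1)$. We keep $N^3+O(N^2)$ bases, and the three marginal masses of each of these $M^{O(1)}$ sets change by $O(1/N)$. Then (R2) and (R3) persist.

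The law of $x$ now has atoms $O(M^{21}N^{-3})=O(M^7X^{-3})$. The laws of $y$ and $z$ have atoms at most $N^{o(1)-3}=N^{o(1)}M^{19}Z^{-3}$. This gives (R1), with $X_*=X$ or $X_*=Z$.

**Step 6: unintended bases.** Run the construction independently for $\eta_1,\dots,\eta_J$. The families are disjoint, because their least heights lie in disjoint ranges.

Consider a basis of $V_N$ that belongs to no $\mathcal B_j$. Two rays determine the third, so its rays come from three distinct kept bases. Fix the family and the position of each ray. Lemma 2(b) bounds the number of candidates by $N^{o(1)}$ times the product of the three height bounds. A ray in position $y$ or $z$ of family $j$ has $N^{o(1)}$ possible source bases, each kept with probability $p_j$.

The expected number of unintended bases is thus at most $N^{o(1)}$ times a product of three factors of the form $X_j$ or $Z_jp_j$. Each factor is at most $N^{1+o(1)}M_j^{-2/3}$. Markov's inequality gives (b) with probability $1-o(1)$. ∎

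## 5 Two estimates for arbitrary subsets

### 5.1 Subsets of a regular measure have little energy

For a measure $f$ on rays, define
$$E_f(Q)=\sum_{\ell(\phi)\le Q}f(\phi)^2.$$

**Lemma 6.** *There is $c_0>0$, depending only on $L$, with the following property. Let $\theta$ and $\eta$ be sufficiently small, let $\mu$ be $\eta$-regular, and let $0\le f\le\mu$. For $1\le Q\le N^{2\theta}$:*

1. *$E_f(Q)\ll M^{20}$;*
2. *$E_f(Q)\ll Q^{1/30}$ if $Q\le M^{c_0}$;*
3. *$E_f(Q)\ll Q^{20/21}$.*

**Proof.** *Part 1.* Let $\mu_0$ be uniform on the rays of height at most $X_*$. By (R1), $\mu\le O(M^{20})\mu_0$. Lemma 3 gives
$$\mu_0(F)=\int F+O([F]^CN^{-c}). \tag{2}$$
Put $G=\sum_{\ell(\phi)\le Q}f(\phi)\phi$. For small $\theta$, (2) gives $\mu_0(G^2)\le2E_f(Q)$. Hence
$$E_f(Q)=f(G)\le\mu(G^2)^{1/2}\ll M^{10}E_f(Q)^{1/2}.$$

*Part 2.* Write a function on $\mathbb P^2(O_{\mathfrak p})$ as $a+G_0$, where $a$ is constant and $\int G_0=0$. By (R3) and (1),
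$$\begin{aligned}\int(a+G_0)^2\rho_{\mathfrak p}&\le a^2+2|a|\sqrt{8/q}\,\|G_0\|_2+3\|G_0\|_2^2\\&\le\bigl(1+16q^{-31/30}\bigr)\bigl(a^2+q^{1/30}\|G_0\|_2^2\bigr).\end{aligned}$$
Inequalities between positive semidefinite forms pass to tensor products. So every finite sum satisfies
$$\nu\Bigl(\bigl(\textstyle\sum a_\phi\phi\bigr)^2\Bigr)\le2\sum|\mathfrak e(\phi)|^{1/30}a_\phi^2. \tag{3}$$
If all levels are at most $M^{c_0}$ and $c_0$ is small, (R3) gives the same bound for $\mu$, with 3 in place of 2. Take $a_\phi=|\mathfrak e(\phi)|^{-1/30}f(\phi)$ and use Cauchy–Schwarz as in Part 1. This gives $\sum_{\ell(\phi)\le Q}|\mathfrak e(\phi)|^{-1/30}f(\phi)^2\le3$.

*Part 3.* By Parts 1 and 2, we may assume $M^{c_0}<Q\le M^{21}$. Group the $\phi$ by the powers of two $K_i$ with $K_i\le1+k_i<2K_i$. There are $N^{o(1)}$ groups. Fix one, put $r_i=1-1/(4K_i)$, and define
$$G_{\mathfrak e}=\sum_{\mathfrak e(\phi)=\mathfrak e}\Bigl(\prod_ir_i^{k_i}\Bigr)f(\phi)\phi,\qquad G=\sum_{|\mathfrak e|\le Q/\prod K_i}G_{\mathfrak e}.$$
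The first sum runs over all degrees. The group contributes at most $2^nf(G)$ to $E_f(Q)$.

The function $G_{\mathfrak e}$ is the integral against $f$ of a product of kernels. The real factors are Poisson kernels, bounded by $O(K_i^2(1+K_i\operatorname{dist})^{-3})$. The finite factor is a signed sum, over $\mathfrak d\mid\mathfrak e$, of $|\mathbb P^2(O/\mathfrak d)|$ times the indicator of congruence modulo $\mathfrak d$. Split the distances dyadically and apply (R2). This gives $\sup|G_{\mathfrak e}|\le N^{o(1)}$. The kernels also give $[G_{\mathfrak e}]=O(Q^C)$.

Fix an integer $k\ge40/c_0$. The integral of $G_{\mathfrak e_1}\cdots G_{\mathfrak e_{2k}}$ over $\Omega$ vanishes if some prime divides exactly one $\mathfrak e_j$. Otherwise the product of the moduli is a square times a cube. There are $O(Q^k)$ such ideals of norm at most $Q^{2k}$, and each has $N^{o(1)}$ factorisations. Hence $\int G^{2k}\le N^{o(1)}Q^k$.

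For small $\eta$, (2) gives the same bound for $\mu_0(G^{2k})$. By Hölder's inequality,
$$f(G)\le\mu(G^{2k})^{1/2k}\le N^{o(1)}M^{10/k}Q^{1/2}\le N^{o(1)}Q^{3/4}.$$
Summing over the groups proves Part 3. ∎

We also record the dual form of (3). For every measure $0\le g\le\nu_f$ on $\Omega_f$,
$$\sum_\phi|\mathfrak e(\phi)|^{-1/30}g(\phi)^2\le2, \tag{4}$$
where $\phi$ runs over the eigenfunctions on $\Omega_f$.

### 5.2 The absence of orthogonal pairs is visible in the spectrum

**Proposition 7.** *For every sufficiently small $\theta>0$ there is $\theta'>0$ with the following property. Let $f$ and $g$ be measures on the rays of height at most $N$, with atoms at most $N^{\theta'-3}$. Suppose that no ray in the support of $f$ is orthogonal to a ray in the support of $g$. Then*
$$\sum_{\ell(\phi)\le N^\theta}\lambda_\phi f(\phi)g(\phi)=o(1).$$

**Proof.** Put $Q=\lfloor N^\theta\rfloor$. Call a ray *exceptional* if it is orthogonal to a ray of height at most $N^{1/4}$. By Lemma 2(a), $O(N^{3/4}Y^2)$ exceptional rays have height at most $Y$. Removing them from $f$ and $g$ changes the sum by $o(1)$.

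We also split $f$ and $g$ by content. So we may assume that $f$ lives on the set $A$ of reduced, non-exceptional vectors of content $\mathfrak a$ and height at most $N$, one for each ray. Likewise $g$ lives on $A'$, with content $\mathfrak a'$.

**Step 1: structured functions.** For a box $I$ of radial coordinates at scale $N$, put $m(I)=\int_I2h\,dh\,dt$. Give $x\in A$ the weight $\sigma(x)=\kappa_1/(N^2H(x))$. The exceptional rays would have total weight $O(N^{-1/4})$. For a suitable constant $\kappa_1>0$, Lemma 3 and partial summation give
$$\sum_{x\in A}\sigma(x)1_I(x)F(x)=m(I)\int F+O([F]^CN^{-c}). \tag{5}$$
Define $\sigma'$ on $A'$ in the same way. Norms and inner products refer to these weights. Put
$$B(F,G)=\kappa_2N^{-4}\sum_{\substack{x\in A,\ y\in A'\\ x\cdot y=0}}F(x)G(y).$$
For $x\in A$, Lemma 3 applies to $\mathfrak a'x^\perp$ with $\omega=N^{-1/4}$. By Lemma 2(a), the exceptional $y$ account for $O(N^{15/4})$ pairs in total. Summing over $x$ with (5), and choosing $\kappa_2>0$ suitably, we get
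$$B(\phi1_I,\phi'1_{I'})=\lambda_\phi\,1_{\phi=\phi'}\,m(I)m(I')+O(Q^CN^{-c}) \tag{6}$$
whenever both levels are at most $Q$.

Cut the radial cube into $Q^n$ equal cubes $I$. Let $\Pi$ be the orthogonal projection onto the span of the functions $\phi1_I/\sqrt{m(I)}$ with $\ell(\phi)\le Q$. By (5), their Gram matrix is the identity up to $O(N^{-c})$ when $\theta$ is small.

Take $F_0=f/\sigma$ and $G_0=g/\sigma'$. Both have norm $O(N^{\theta'})$, and $\sum_I\langle F_0,\phi1_I\rangle=f(\phi)$. So (6) gives
$$B(\Pi F_0,\Pi G_0)=\sum_{\ell(\phi)\le Q}\lambda_\phi f(\phi)g(\phi)+o(1).$$
The hypothesis says that $B(F_0,G_0)=0$. It therefore suffices to approximate $B$, within $O(Q^{-c})$ in operator norm, by a form that depends only on $\Pi F$ and $\Pi G$. We then take $\theta'$ small in terms of $\theta$.

**Step 2: the delta method.** Put $R=Q^{1/(20n)}$ and $D=N^2/R$. Fix a nonzero, even, Lipschitz function $W_0\ge0$ supported on $1\le|t|\le2$. For $d\in L$, let $W(d)$ be proportional to $\prod_iW_0(d_i/D^{1/n})$, with $\sum_{d\in O}W(d)=1$. Then $W\ll1/D$. Every $k\in O$ satisfies
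$$1_{k=0}=\sum_{d\in O}W(d)1_{d\mid k}-\sum_{r\in O\setminus\{0\}}1_{r\mid k}W(k/r). \tag{7}$$
For $k\ne0$ the two sums cancel under $r=k/d$.

Let $c_{\mathfrak e}(k)$ be the sum at $k$ of the additive characters of $O$ with conductor $\mathfrak e$. The first sum in (7) equals $\sum_{\mathfrak e}a_{\mathfrak e}c_{\mathfrak e}(k)$, where
$$a_{\mathfrak e}=\sum_{0\ne d\in\mathfrak e}\frac{W(d)}{|dO|}\ll\frac1{D|\mathfrak e|}.$$
Also $a_{\mathfrak e}=0$ unless $|\mathfrak e|\le2^nD$. We substitute $k=x\cdot y$.

**Step 3: large moduli are negligible.** Let $F$ and $G$ be arbitrary. We claim that
$$\Bigl|\sum_{x,y}F(x)G(y)c_{\mathfrak e}(x\cdot y)\Bigr|\ll|\mathfrak e|^{3/2}\sqrt{S_{\mathfrak e}(F)S_{\mathfrak e}(G)},\qquad S_{\mathfrak e}(F)=\sum_{\mathfrak e\mid x\times x'}|F(x)F(x')|. \tag{8}$$
Let $\tau$ be the number of units of $O/\mathfrak e$. The function $c_{\mathfrak e}$ is invariant under multiplication by them. So we may push $F$ and $G$ to $(O/\mathfrak e)^3$ and average them over unit multiples.

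At most $|\mathfrak a|$ units $u$ satisfy $ux\equiv x'$, and none does unless $\mathfrak e\mid x\times x'$. The averaged $F$ thus has sum of squares $O(S_{\mathfrak e}(F)/\tau)$. There are $\tau$ characters $\psi$ of conductor $\mathfrak e$. Each matrix $\psi(x\cdot y)$ is $|\mathfrak e|^{3/2}$ times a unitary matrix. This proves (8).

Now fix $x\in A$ and consider
$$\Sigma(x)=\sum_{x'\in A}\ \sum_{\substack{\mathfrak e\mid x\times x'\\R^4<|\mathfrak e|\le2^nD}}|\mathfrak e|^{1/2}.$$
The term $x'=x$ contributes $O(D^{3/2})=O(N^3R^{-3/2})$.

For $x'\ne x$, let $v$ be the ray of $x\times x'$. The content of $x\times x'$ has norm $O(N^2/H(v))$. So only rays $v\perp x$ with $N^{1/4}<H(v)\ll N^2/R^4$ occur. Each arises from $O(N^2/H(v))$ vectors $x'$. By Lemma 2(a), these terms contribute at most
$$N^{o(1)}\sum_v\Bigl(\frac{N^2}{H(v)}\Bigr)^{3/2}\le N^{3+o(1)}\Bigl(N^{-3/8}+\frac{N}{R^2H(x)}\Bigr).$$
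Hence $\Sigma(x)\ll N^6R^{-3/2}\sigma(x)$. Since $2|F(x)F(x')|\le F(x)^2+F(x')^2$, we get
$$\sum_{R^4<|\mathfrak e|\le2^nD}|\mathfrak e|^{1/2}S_{\mathfrak e}(F)\ll N^6R^{-3/2}\|F\|^2.$$
By (8) and Cauchy–Schwarz, the moduli with $|\mathfrak e|>R^4$ contribute $O(R^{-1/2}\|F\|\|G\|)$ to $B(F,G)$.

**Step 4: the other terms are structured.** A nonzero term in the second sum of (7) has $|r_i|\ll R^{1/n}$ for all $i$. So there are $O(R)$ values of $r$. Each has $|r_i|\gg R^{1/n-1}$, because its norm is at least 1.

Write the remaining part of $B$ as $\sum K(x,y)F(x)G(y)\sigma(x)\sigma'(y)$. The kernel $K$ is a sum of $O(R^4)$ terms. Each is a product of:

- a function of size $O(R)$ of the two rays modulo an ideal of norm at most $R^4$;
- the radial factor $h(x)h(y)$;
- for each $i$, a bounded even function of $x_i\cdot y_i/N^{2/n}$ with Lipschitz constant $O(R)$.

Freeze the radial coordinates on each cube $I$. This moves $|x_i|/N^{1/n}$ by $O(Q^{-1/n})=O(R^{-20})$. Then replace each even function by an even polynomial of degree at most $R^8$. By Jackson's theorem the error is $O(R^{-7})$. In total, $K$ changes uniformly by $O(1/R)$.

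In each variable, the new kernel is a combination of functions $\phi1_I$ of level $O(R^{4+8n})\le Q$. Its form depends only on $\Pi F$ and $\Pi G$, as required. ∎

## 6 The covering lemma is sharp

**Theorem 8.** *The supremum of $\operatorname{def}(V)$ over all finite KS sets $V\subset\mathbb R^3$ is $1-3\alpha$. By the double cap theorem [9], it equals $3/\sqrt2-2=0.1213\ldots$*

**Proof.** Rotate a measurable independent set of density $a$ at random. It contains at most one vector of each basis, so it meets the basis with probability $3a$. Hence $\operatorname{def}(V)\le1-3\alpha$. This is the covering argument.

For the converse, fix $\varepsilon$ and $L$ as in Section 3, and fix $J\ge1/\varepsilon$. Choose $\theta$ for Lemma 6 and Proposition 7. Then choose sufficiently small exponents with
$$56\eta_1\le\theta',\qquad \eta_{j+1}<\min(1,c_0/600)\,\eta_j .$$
Let $V_N$ be the set from Proposition 5. Let $S_N\subseteq V_N$ be an independent set that meets the most bases.

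Restrict the three marginals of $\mathcal B_j$ to $S_N$, and call the results $f_{j,1},f_{j,2},f_{j,3}$. Their total mass is the fraction of $\mathcal B_j$ that $S_N$ meets. Pass to a subsequence on which all $3J$ measures converge weakly on $\Omega$.

**Step 1: two different families satisfy a limiting identity.** Let $f=f_{i,a}$ and $g=f_{j,b}$ with $i<j$. Multiply them by continuous functions $\chi,\chi':\Omega_\infty\to[0,1]$. Apply Proposition 7 with $N'=NM_1^7$ in place of $N$. Condition (R1) supplies its hypotheses. It gives
$$\sum_{\ell(\phi)\le N'^\theta}\lambda_\phi\,f(\chi\phi)\,g(\chi'\phi)=o(1). \tag{9}$$

We bound the tail of this sum with Lemma 6.

- If $Q\le M_i^{c_0}$, then $E_{\chi f}(Q)\ll Q^{1/30}$ and $E_{\chi'g}(Q)\ll Q^{20/21}$.
- If $Q>M_i^{c_0}$, then $E_{\chi f}(Q)\ll Q^{20/21}$ and $E_{\chi'g}(Q)\ll M_j^{20}\le Q^{1/30}$.

In both cases the product of the energies is $O(Q^{69/70})$. By Lemma 1, the terms with $Q/2<\ell(\phi)\le Q$ have absolute sum $O(Q^{-1/140})$, uniformly in $N$. So we may pass to the limit in (9). The weak limits $\bar f,\bar g$ satisfy
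$$\sum_\phi\lambda_\phi\,\bar f(\chi\phi)\,\bar g(\chi'\phi)=0, \tag{10}$$
and the series converges absolutely.

**Step 2: the finite places contribute little.** By (R3), $\bar f\le\nu$. So $\bar f$ disintegrates over the uniform measure on $\Omega_\infty$ into measures $\bar f_u\le\nu_f$. Let $s_{i,a}(u)\in[0,1]$ be the mass of $\bar f_u$. Treat $\bar g$ in the same way. Put
$$\beta(u,u')=\sum_\phi\lambda_\phi\,\bar f_u(\phi)\,\bar g_{u'}(\phi),$$
where $\phi$ runs over the eigenfunctions on $\Omega_f$. The constant function contributes $s_{i,a}(u)s_{j,b}(u')$. By (4) and (1), the other terms have absolute sum at most $2\max_{\mathfrak p}q^{-1/2+1/30}\le\varepsilon^2$.

Sum (10) over the spherical harmonics first. It becomes
$$\mathbb E\,[\chi(u)\chi'(u')\beta(u,u')]=0$$
for a uniform flag $(u,u')$ in $\Omega_\infty$. The products $\chi(u)\chi'(u')$ span a dense space of continuous functions. So $\beta=0$ almost everywhere. Hence
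$$s_{i,a}(u)\,s_{j,b}(u')\le\varepsilon^2\quad\text{for almost every flag, whenever }i\ne j. \tag{11}$$

**Step 3: a measurable independent set.** Let $A_j$ be the set of $u$ with $s_{j,a}(u)>\varepsilon$ for some $a$. Let $A$ be the set of points that lie in at least two of the $A_j$. If $u,u'\in A$, then $u\in A_i$ and $u'\in A_j$ for some $i\ne j$. By (11), a uniform flag lies in $A\times A$ with probability zero.

Let $A^*$ be the set of Lebesgue density points of $A$. No two of its points form a flag. Otherwise a small random rotation in $SO(3)^n$ would put each of the two points in $A$ with probability above $1/2$. Then $A\times A$ would contain a set of flags of positive measure.

For rotations $\gamma_1,\dots,\gamma_n$, the set
$$\{v\in\mathbb{RP}^2:(\gamma_1v,\dots,\gamma_nv)\in A^*\}$$
is therefore independent, and it is measurable. For independent uniform rotations, its expected measure is the measure of $A$. So $A$ has measure at most $\alpha$.

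**Step 4: the count.** A point outside $A$ lies in at most one $A_j$. Hence
$$\frac1J\sum_{j,a}\int s_{j,a}\le3\Bigl(\alpha+\frac1J+\varepsilon\Bigr)\le3\alpha+6\varepsilon.$$
The families have asymptotically equal sizes, and the other bases of $V_N$ are negligible. So the left side is the limiting fraction of all bases of $V_N$ that $S_N$ meets. Thus $\operatorname{def}(V_N)\ge1-3\alpha-7\varepsilon$ for some $N$.

Map $V_N$ into $\mathbb R^3$ by $x\mapsto x_1$. Since $\alpha<1/3$ [7], the image is a KS set when $\varepsilon$ is small. ∎

**Corollary 9.** *Consider any randomised method that selects an independent subset of each finite set $V\subset\mathbb R^3$. Suppose that it misses each basis of each $V$ with probability at most $\delta$. Then $\delta\ge1-3\alpha$, which equals $3/\sqrt2-2$ by [9].*

**Proof.** Averaging over the bases gives $\operatorname{def}(V)\le\delta$ for every $V$. ∎

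In particular $\delta>1/9$. So no failure probability that is valid for all sets can raise the union bound of the covering lemma from 9 bases to 10.

## 7 Limitations

- **The numerical value.** The identity $\sup\operatorname{def}=1-3\alpha$ does not use the double cap theorem. The value $12.13\%$ does, and [9] is a recent preprint. The bound of [5] alone gives sets with defect above $11.4\%$, which also exceeds $1/9$.
- **Size.** We give no explicit bound on the size of our sets. They do not change the lower bound of 25 vectors.
- **Small sets.** Corollary 9 does not exclude better bounds on the number of bases from arguments that use the smallness of the set.
- **Scope.** We treat only $\mathbb R^3$. Our assignments must respect every orthogonal pair and may fail only by missing a basis.

## 8 Conclusion

Some KS sets in $\mathbb R^3$ force every independent set to miss nearly a fraction $1-3\alpha$ of their bases. With the double cap theorem, this is exactly the constant of the covering lemma. In the worst case, an exhaustive search over all assignments therefore has no better guarantee than one random pair of polar caps. It remains open how many vectors a set needs to come within $\varepsilon$ of this limit.

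## A Proofs of the preliminary lemmas

**Proof of Lemma 1.** The operator $T$ is a tensor product of self-adjoint local operators. On spherical harmonics of even degree $k$, the Funk–Hecke formula gives an eigenvalue of absolute value $\binom{k}{k/2}2^{-k}\le(1+k)^{-1/2}$.

At $\mathfrak p$, the operator preserves the functions modulo $\mathfrak p^k$, and hence the new spaces. A point of $\mathbb P^2(O/\mathfrak p^k)$ is orthogonal to $q^k+q^{k-1}$ points. Two points that agree modulo $\mathfrak p^j$ but not modulo $\mathfrak p^{j+1}$, with $j<k$, have $q^j$ common orthogonal points.

So the square of the adjacency matrix is $q^k$ times the identity, plus a matrix that depends only on the classes modulo $\mathfrak p^{k-1}$. The second matrix kills the new space. The eigenvalues of $T$ on that space therefore have absolute value $q^{k/2}/(q^k+q^{k-1})\le q^{-k/2}$. ∎

**Proof of Lemma 2.** (a) Suppose that $\Lambda\cap K$ contains two vectors that are independent over $L$. Multiply them by an integral basis of $O$. This gives $2n$ vectors that are independent over $\mathbb R$ and lie in a bounded dilate of $K$. A symmetric convex body whose lattice points span the space has $O(\operatorname{vol}/\Delta)$ lattice points [3]. For the last statement, take $\Lambda=u^\perp$.

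(b) Let $v\perp u$ be reduced, with $H(v)\le Y$ and $H(u\times v)\le Z$. Write $\operatorname{cont}(u\times v)=\mathfrak b\operatorname{cont}(u)\operatorname{cont}(v)$. The identity $u\times(u\times v)=-(u\cdot u)v$ shows that $\mathfrak b\operatorname{cont}(u)^2$ divides $u\cdot u\ne0$. So there are $N^{o(1)}$ choices of $\mathfrak b$.

We have $v\in\Lambda(u,\mathfrak b)$ and $H(u\times v)=H(u)H(v)/|\mathfrak b|$. Hence $H(v)^2\le YZ|\mathfrak b|/H(u)$. Part (a) leaves $O(1+YZ/H(u)^2)$ choices of $v$.

For the second statement, assume $X\le Y\le Z$ and sum over $H(u)\le X$. The result is at most $N^{o(1)}(X^3+XYZ)$. ∎

**Proof of Lemma 3.** Extend $F$ by zero to the vectors that lie in $\mathfrak p\Lambda$ for some $\mathfrak p\mid\mathfrak e$. Möbius inversion writes the sum as a signed combination of sums over $\mathfrak g\Lambda$, with $\mathfrak g$ squarefree and coprime to $\mathfrak e$. Let $P$ be a small power of $1/\omega$.

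Suppose that $|\mathfrak g|\le P$. Split $\mathfrak g\Lambda$ into cosets of $\mathfrak{eg}\Lambda$ and rescale by $Y^{-1/n}$. Each coset gives a Riemann sum of mesh $O(|\mathfrak{eg}|\omega^{1/n})$. The region is bounded, and a $\delta$-neighbourhood of its boundary has volume $O(\delta^c)$, uniformly in $I$. The lengths $|y_i|$ are comparable in the region. So the directions are $O(1/\delta)$-Lipschitz at distance at least $\delta$ from the origin. The total error of these Riemann sums is therefore $O([F]^C\omega^cY^s/\Delta)$.

The region is invariant under rotations in each real factor. So the integrals give the stated main term, with a factor $1/\zeta_L(s)$ in $\kappa$. Completing the sum over $\mathfrak g$ costs $O([F]Y^s/(P\Delta))$.

It remains to bound the terms with $|\mathfrak g|>P$. If $\Lambda$ has a nonzero vector of size at most $S$, its first $n$ successive minima are $O(S^{1/n})$. All its successive minima are $O((\omega Y)^{1/n})$, and their product is $\asymp\Delta$. So the number of its nonzero vectors of size at most $S$ is
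$$O\bigl(S\max(S,\omega Y)^{s-1}/\Delta\bigr).$$
Multiply $\mathfrak g\Lambda$ by a nonzero element of $\mathfrak g^{-1}$ whose conjugates are all $O(|\mathfrak g|^{-1/n})$. This reduces its count to the case $S=O(Y/|\mathfrak g|)$. Only ideals with $|\mathfrak g|\ll Y$ contribute. Their total is $O([F](P^{-1}+\omega\log Y)Y^s/\Delta)$. ∎
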